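# A Short Proof of the Breakdown Theorem for the Density Power Divergence in Ordinal Response Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pyne, Roy, Ghosh and Basu proved that, under four assumptions, the minimum density power divergence functional of an ordinal response model has asymptotic breakdown point $\frac12$ for every tuning parameter $\alpha>0$. We derive their theorem from one inequality, which compares the fitted model with the true one and uses the linearity of the objective function in the data. The proof takes a few lines, needs no external result and works under weaker assumptions. Two complements, neither of which is needed for the proof, deal with unrestricted contamination of the responses. For $0<\alpha<1$, with the usual links and a design of full rank, the functional does not explode at any contamination level below one. For $\alpha=1$ it can explode at arbitrarily small levels, so a theorem covering every $\alpha>0$ has to restrict the contamination.

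## 1. Introduction

Ordered categorical responses are commonly analyzed with the latent variable model of McCullagh [1]. Since maximum likelihood fitting of this model is sensitive to outliers, Pyne et al. [2] proposed minimizing the density power divergence (DPD) of Basu et al. [3], in the form developed for non-homogeneous data by Ghosh and Basu [4]. Their large sample theory is an application of [4]. Their main robustness result, Theorem 6.1 of [2], states that the minimum DPD functional has asymptotic breakdown point $\frac12$. That theorem is the subject of this note.

The established approach to such results is that of Park and Basu [5]. The contamination is assumed to separate from the model in the limit. The limiting objective function is then evaluated once along divergent parameters and once along bounded ones, and a further assumption allows the two values to be compared. Ghosh and Basu [4] treated location parameters in this way. Roy et al. [6] and Jana et al. [7] extended the results to general models, and Roy et al. [8] study breakdown for a wider class of divergences. The singularity conditions of [6, 7] cannot hold for positive densities on a finite set. Pyne et al. [2] work with conditions of asymptotic domination instead. Their proof is in supplementary material that we have not consulted, so our comparison is with their assumptions and with the approach just described.

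Our argument dispenses with the two limit evaluations and with the assumption that links them. Its ingredients are familiar. The linearity of the DPD objective function in the data goes back to [3], and comparing a minimizer with the true parameter is a standard device in M-estimation. Measuring breakdown by the distance from the truth to the remote part of the model is in the spirit of Donoho and Liu [9]. The non-explosion result for $\alpha<1$ has a precedent in the work on maximum likelihood by Croux et al. [10, 11].

The contributions are as follows.

- **(a)** We prove the theorem of [2] for all $\alpha>0$. Of its assumptions we use only (B3) and (B4)(b), and each only through a weaker consequence.
- **(b)** The same proof gives the value $\frac12$ whenever the remote part of the model is at a positive divergence from the truth and the contamination is no farther away.
- **(c)** We show that the restriction on the contamination can be dropped for $0<\alpha<1$, but not for $\alpha=1$.

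Section 2 fixes the notation. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix, where Subsection A.1 contains the whole proof of the main theorem.

## 2. Parametric Model and the Density Power Divergence

Fix covariates $x_1,\dots,x_n\in\mathbb R^p$, a continuous distribution function $F$ and the categories $\chi=\{1,\dots,m\}$, where $m\ge2$. The parameter $\theta=(\gamma,\beta)$ ranges over a subset $\Theta$ of
$$\Theta_0=\{(\gamma,\beta)\in\mathbb R^{m-1}\times\mathbb R^p:\gamma_1<\dots<\gamma_{m-1}\}.$$
Put $z_{ij}(\theta)=\gamma_j-x_i^T\beta$ for $1\le j<m$, and $z_{i0}=-\infty$, $z_{im}=+\infty$. The model for the $i$-th response is
$$p_{\theta,i}(j)=F\big(z_{ij}(\theta)\big)-F\big(z_{i,j-1}(\theta)\big),\qquad j\in\chi. \tag{2.1}$$

Let $\mathcal P$ be the compact set of $n\times m$ arrays whose rows are probability densities on $\chi$. We write $p_\theta\in\mathcal P$ for the array (2.1). For $\alpha>0$ and $h,q\in\mathcal P$, the average DPD is $D(h,q)=\frac1n\sum_i d_\alpha(h_i,q_i)$, where
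$$d_\alpha(h_i,q_i)=\sum_{j=1}^m\Big\{q_i(j)^{1+\alpha}-\Big(1+\frac1\alpha\Big)q_i(j)^\alpha h_i(j)+\frac1\alpha h_i(j)^{1+\alpha}\Big\}. \tag{2.2}$$
The minimum DPD functional at $h$ minimizes $D(h,p_\theta)$ over $\Theta$.

We use two properties of $D$.

- **(P1)** $D$ is continuous and non-negative on $\mathcal P\times\mathcal P$, and $D(h,q)=0$ if and only if $h=q$.
- **(P2)** For fixed $q$ and $q'$, the difference $D(h,q)-D(h,q')$ is an affine function of $h$.

Continuity is clear from (2.2). The rest of (P1) is the weighted arithmetic–geometric mean inequality $(1+\alpha)s^\alpha t\le\alpha s^{1+\alpha}+t^{1+\alpha}$ for $s,t\ge0$, in which equality holds exactly when $s=t$. Property (P2) holds because the last term of (2.2) cancels in the difference.

## 3. Robustness Studies

### 3.1 Asymptotic Breakdown Point

We work at the model, so the array of true densities is $g=p_{\theta_\alpha}$ for some $\theta_\alpha\in\Theta$. As in [2], each $g_i$ has support $\chi$. Given $\epsilon\in[0,1)$ and contaminating arrays $k_M=(k_{i,M}(j))\in\mathcal P$, put
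$$h_M=(1-\epsilon)g+\epsilon k_M,\qquad M=1,2,\dots$$
Let $\theta_M$ be the minimum DPD functional at $h_M$. To avoid questions of existence and uniqueness, we allow any sequence in $\Theta$ such that
$$D(h_M,p_{\theta_M})\le\inf_{\theta\in\Theta}D(h_M,p_\theta)+o(1)\qquad\text{as }M\to\infty. \tag{3.1}$$

Breakdown at level $\epsilon$ means that $\|\theta_M-\theta_\alpha\|\to\infty$, with $n$ and $m$ fixed. In [2] the asymptotic breakdown point is the smallest such level, capped at $\frac12$ by definition. It therefore equals $\frac12$ exactly when there is no breakdown at any $\epsilon<\frac12$.

In our notation, the assumptions of [2] are the following.

- **(B1)** For each $i$, the true density and the model densities are members of one family.
- **(B2)** For some $B\subset\chi$ and positive numbers $\delta_1(j)$, $j\in B$, we have $k_{i,M}(j)-p_{\theta,i}(j)\to\delta_1(j)$ on $B$ and $\sum_{j\in B}k_{i,M}(j)\to1$, for every $i$ and uniformly for bounded $\theta$.
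- **(B3)** Whenever $\vartheta_M\in\Theta$ and $\|\vartheta_M\|\to\infty$, there are $C\subset\chi$ and positive numbers $\delta_2(j)$, $j\in C$, such that $p_{\vartheta_M,i}(j)-g_i(j)\to\delta_2(j)$ on $C$ and $\sum_{j\in C}p_{\vartheta_M,i}(j)\to1$, for every $i$.
- **(B4)(a)** $d_\alpha(\epsilon q_i,p_{\theta,i})\ge d_\alpha(\epsilon g_i,g_i)$ for all densities $q_i$, all $\theta$ and $i$, and all $\epsilon\in(0,1)$.
- **(B4)(b)** $\limsup_M k_{i,M}(j)\le g_i(j)$ for all $i,j$, and $\frac1n\sum_{i,j}g_i(j)^{1+\alpha}<\infty$.

Our proof involves only the two numbers
$$\Delta=\liminf_{\theta\in\Theta,\ \|\theta\|\to\infty}D(g,p_\theta),\qquad\kappa=\limsup_{M\to\infty}D(k_M,g).$$
The first measures how far the remote part of the model is from the truth, with $\Delta=+\infty$ if $\Theta$ is bounded. The second, which is finite by (P1), measures how extreme the contamination is.

**Remark 3.1.** From (B3) we use only that $p_{\vartheta_M}\not\to g$ when $\|\vartheta_M\|\to\infty$. This holds because $C$ is non-empty and $\delta_2(j)>0$. It also holds if one requires only $\delta_2(j)\ge0$ and takes $C$ to be a proper subset of $\chi$, as in Remark 6.1 of [2], since then $\sum_{j\in C}g_i(j)<1$.

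**Theorem 3.1.** *Let $\alpha>0$ and $g=p_{\theta_\alpha}$.*

*(a) If $\epsilon\kappa<(1-\epsilon)\Delta$, then $\{\theta_M\}$ is bounded. In particular, if $\Delta>0$ and $\kappa\le\Delta$, there is no breakdown at any $\epsilon<\frac12$.*

*(b) (Pyne et al. [2, Theorem 6.1].) Under (B1)–(B4), the asymptotic breakdown point of the minimum DPD functional is $\frac12$. Assumptions (B3) and (B4)(b) alone suffice.*

**Remark 3.2.** Weakening the assumptions matters here. As the proof shows, (B4)(b) forces $k_M\to g$. Taken literally, it then conflicts with the positivity of $\delta_1$ in (B2) at $\theta=\theta_\alpha$. We make no use of this conflict, since (B2) is never invoked. Part (a) also covers contamination that stays away from $g$, and Remark 3.4 shows that $\Delta>0$ holds in every standard identifiable model.

**Remark 3.3.** The proof of part (a) does not use the finiteness of $\chi$, and it also yields the location theorem of [4] in the form given in [7, Example 3.1]. There the true, model and contaminating densities are translates of one density $f\in L^{1+\alpha}(\mathbb R)$, and every model location diverges with $\theta$. The DPD between two translates is at most $(1+\frac1\alpha)\int f^{1+\alpha}$, and it tends to this value as they move apart. Hence $\kappa\le\Delta=(1+\frac1\alpha)\int f^{1+\alpha}$.

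### 3.2 Unrestricted Contamination

We now ask whether any condition on $k_M$ is needed. In this subsection $\Theta=\Theta_0$, and we assume the following.

- **(C1)** $F$ is strictly increasing on $\mathbb R$.
- **(C2)** The vectors $(1,x_i^T)^T$, $i=1,\dots,n$, span $\mathbb R^{p+1}$.

**Remark 3.4.** The logit, probit, Cauchy and complementary log-log links all satisfy (C1). Condition (C2) says that the linear map $\theta\mapsto(z_{ij}(\theta))_{i\le n,\,1\le j<m}$ is injective, which is necessary for identifiability. Together the two conditions give $\Delta>0$. Indeed, if $D(g,p_{\vartheta_M})\to0$, then $p_{\vartheta_M}\to g$ by (P1) and compactness. Taking cumulative sums and applying $F^{-1}$ gives $z_{ij}(\vartheta_M)\to z_{ij}(\theta_\alpha)$, and so $\vartheta_M\to\theta_\alpha$.

**Theorem 3.2.** *Let $0<\alpha<1$ and assume (C1) and (C2). Then $\{\theta_M\}$ is bounded for every $\epsilon<1$ and every sequence $\{k_M\}$ in $\mathcal P$.*

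**Theorem 3.3.** *Let $\alpha=1$, and take the logit link with $m=n=3$, $p=1$ and covariate values $-1,0,1$, so that (C1) and (C2) hold. For every $\epsilon\in(0,1)$ there are a true parameter and a sequence of positive contaminating arrays for which the minimizers $\theta_M$ exist, are unique and satisfy $\|\theta_M\|\to\infty$.*

**Remark 3.5.** The true parameter in Theorem 3.3 has to depend on $\epsilon$. For a fixed true parameter, Theorem 3.1(a) excludes breakdown under arbitrary contamination whenever $\epsilon<\Delta/\{\Delta+\max_{k\in\mathcal P}D(k,g)\}$.

## 4. Conclusions

The breakdown theorem of [2] follows from inequality (A.1) below. It bounds the divergence between the truth and the fit by $\epsilon/(1-\epsilon)$ times the divergence between the contamination and the truth. This factor is less than one exactly when $\epsilon<\frac12$. For $0<\alpha<1$, the structure of the ordinal model rules out explosion whatever the contamination. Like the theorem of [2], all these results concern explosion under contamination of the responses at fixed covariates. They do not address implosion of the slope or outlying covariates.

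## Appendix: Proofs

### A.1 Proof of Theorem 3.1

**(a)** Compare $\theta_M$ with $\theta_\alpha$ in (3.1). By (P2) and $D(g,g)=0$,
$$o(1)\ \ge\ D(h_M,p_{\theta_M})-D(h_M,g)=(1-\epsilon)D(g,p_{\theta_M})+\epsilon\big\{D(k_M,p_{\theta_M})-D(k_M,g)\big\}.$$
Since $D(k_M,p_{\theta_M})\ge0$, we obtain
$$(1-\epsilon)\,D(g,p_{\theta_M})\le\epsilon\,D(k_M,g)+o(1). \tag{A.1}$$
If $\|\theta_M\|\to\infty$ along a subsequence, then (A.1) gives $(1-\epsilon)\Delta\le\epsilon\kappa$. This proves (a).

**(b)** By (a), it is enough to check that $\kappa=0$ and $\Delta>0$. Since $k_{i,M}$ and $g_i$ both sum to one, (B4)(b) gives
$$\sum_j|k_{i,M}(j)-g_i(j)|=2\sum_j\big(k_{i,M}(j)-g_i(j)\big)^+\longrightarrow0.$$
Hence $\kappa=0$ by (P1). If $\Delta=0$, there is a sequence with $\|\vartheta_M\|\to\infty$ and $D(g,p_{\vartheta_M})\to0$. By (P1), the only limit point of $p_{\vartheta_M}$ in the compact set $\mathcal P$ is $g$. Thus $p_{\vartheta_M}\to g$, contrary to (B3). ∎

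### A.2 Proof of Theorem 3.2

The idea is that a divergent fit leaves some cells empty in the limit. Returning a small mass $s$ to those cells gains a multiple of $s^\alpha$ and costs only $O(s)$.

Suppose that $\{\theta_M\}$ is unbounded. Consider the finitely many linear forms $z_{ij}(\theta)$, $1\le j<m$, and $\gamma_{j+1}-\gamma_j$, $1\le j<m-1$. Pass to a subsequence along which $\|\theta_M\|\to\infty$, $h_M\to h$, and each of these forms converges in $[-\infty,+\infty]$. Write $z^*_{ij}=\lim_M z_{ij}(\theta_M)$ for $0\le j\le m$. Then $p_{\theta_M}\to q$, where $q_i(j)=F(z^*_{ij})-F(z^*_{i,j-1})$. Also $c=\min_{i,j}h_i(j)$ is positive, because $h\ge(1-\epsilon)g$. By (3.1) and continuity,
$$D(h,q)\le D(h,p_\theta)\quad\text{for every }\theta\text{ in the closure }\overline{\Theta}_0. \tag{A.2}$$

Let $L$ be the linear map that lists the forms with finite limits, with $L=0$ if there are none. Its range is closed, so it contains $v=\lim_M L\theta_M$. Take a linear right inverse $R$ of $L$ on that range, and put
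$$\theta'_M=\theta_M+R(v-L\theta_M).$$
Then $L\theta'_M=v$ and $\theta'_M-\theta_M\to0$. So at $\theta'_M$ every form with a finite limit equals that limit, and the other forms still tend to their infinite limits. The gaps $\gamma_{j+1}-\gamma_j$ have limits in $[0,+\infty]$, so $\theta'_M\in\overline\Theta_0$ for large $M$. The arrays $q_M=p_{\theta'_M}$ converge to $q$.

If $q_i(j)>0$, then $z^*_{ij}>-\infty$ and $z^*_{i,j-1}<+\infty$. Hence $z_{ij}(\theta'_M)\le z^*_{ij}$ and $z_{i,j-1}(\theta'_M)\ge z^*_{i,j-1}$, which gives $q_{i,M}(j)\le q_i(j)$. As all rows sum to one,
$$s_M:=\sum_{(i,j):\,q_i(j)=0}q_{i,M}(j)=\sum_{(i,j):\,q_i(j)>0}|q_{i,M}(j)-q_i(j)|\longrightarrow0.$$
By (C2), some $z^*_{ij}$ with $1\le j<m$ is infinite. For that $i$, either $q_i(1)=0$ or $q_i(m)=0$. Both $q_{i,M}(1)$ and $q_{i,M}(m)$ are positive by (C1), so $s_M>0$.

Each summand of (2.2) is a Lipschitz function of $q_i(j)$ near any positive value. The cells with $q_i(j)>0$ therefore contribute $O(s_M)$ to $n\{D(h,q_M)-D(h,q)\}$. A cell with $q_i(j)=0$ contributes at most $q_{i,M}(j)-c\,q_{i,M}(j)^\alpha$. Since $t\mapsto t^\alpha$ is subadditive and $\alpha<1$,
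$$n\{D(h,q_M)-D(h,q)\}\le O(s_M)-c\,s_M^\alpha<0$$
for large $M$. This contradicts (A.2). ∎

### A.3 Proof of Theorem 3.3

Here $3D(h,q)=\|h-q\|^2$, the squared Euclidean distance between arrays. We use the classical fact that a short step in a normal direction from a smooth manifold does not change the nearest point (cf. Federer [12]). The case we need is proved below.

Index the rows by $x\in\{-1,0,1\}$, and use the coordinates $u=(\gamma_1,\beta,b)$ with $b=e^{-\gamma_2}$. Then $p_\theta=P(u)$, where row $x$ of $P(u)$ is $(a_x,\,1-a_x-w_x,\,w_x)$ and
$$a_x=F(\gamma_1-x\beta),\qquad w_x=\frac{be^{x\beta}}{1+be^{x\beta}}.$$
These formulas define a smooth map on a full neighbourhood of $u_*=(0,\ln3,0)$. Near $q=P(u_*)$ it has the smooth left inverse
$$\gamma_1=F^{-1}(a_0),\qquad\beta=F^{-1}(a_0)-F^{-1}(a_1),\qquad b=\frac{w_0}{1-w_0}. \tag{A.3}$$
In particular, its derivative $P'(u)$ has rank three near $u_*$. The first two columns of $q$ are positive, and the third is zero.

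Let $r$ be the array with rows
$$r_{-1}=r_1=(-89,\,67,\,22),\qquad r_0=(106,\,-128,\,22),$$
each of which sums to zero. At $u_*$ we have $da_0=\frac14\,d\gamma_1$, $da_{\pm1}=\frac3{16}(d\gamma_1\mp d\beta)$ and $dw_x=3^x\,db$. Therefore
$$\langle r,dP\rangle=-156(da_{-1}+da_1)+234\,da_0-45(dw_{-1}+dw_1)+150\,dw_0=0.$$

Let $\theta_M$ be the parameter with $\gamma=(0,M)$ and $\beta=\ln3$. Its coordinates $u_M$ tend to $u_*$. Let $r^{(M)}$ be the projection of $r$ onto the orthogonal complement of the range of $P'(u_M)$. Then $r^{(M)}\to r$, because the rank of $P'$ is constant near $u_*$. The rows of $r^{(M)}$ sum to zero, because this is true of $r$ and of every array in that range.

We claim that there is $K>0$ such that, for all large $M$ and all $\theta\in\Theta_0$,
$$|\langle r^{(M)},p_\theta-p_{\theta_M}\rangle|\le K\|p_\theta-p_{\theta_M}\|^2. \tag{A.4}$$
Choose $\rho>0$ so that the map (A.3) is Lipschitz on the closed ball of radius $2\rho$ about $q$, and sends it into a ball on which $P$ has bounded second derivatives. For large $M$ we have $\|p_{\theta_M}-q\|\le\rho$. If $\|p_\theta-q\|\le2\rho$, expand $P$ about $u_M$. The linear term is orthogonal to $r^{(M)}$, and the remainder is $O(\|u-u_M\|^2)=O(\|p_\theta-p_{\theta_M}\|^2)$, uniformly in $M$. Otherwise $\|p_\theta-p_{\theta_M}\|\ge\rho$, and (A.4) follows from the Cauchy–Schwarz inequality.

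The third column of $r$ is positive, so we can fix $t\in(0,\frac1{4K}]$ such that $q+tr>(1-\epsilon)q$ in every entry. Since $p_{\theta_M}\to q$, we can then fix $N$ such that $q+tr>(1-\epsilon)p_{\theta_N}$ in every entry. Put
$$g=p_{\theta_N},\qquad h_M=p_{\theta_M}+t\,r^{(M)},\qquad k_M=\frac{h_M-(1-\epsilon)g}{\epsilon}.$$
The rows of $k_M$ sum to one. Its entries are positive for large $M$, because $h_M\to q+tr$, and we discard the earlier terms. By (A.4), for every $\theta\in\Theta_0$,
$$\|h_M-p_\theta\|^2-\|h_M-p_{\theta_M}\|^2=\|p_\theta-p_{\theta_M}\|^2-2t\langle r^{(M)},p_\theta-p_{\theta_M}\rangle\ge\tfrac12\|p_\theta-p_{\theta_M}\|^2.$$
The map $\theta\mapsto p_\theta$ is injective by (C1) and (C2). Hence $\theta_M$ is the unique minimizer at $h_M$, and $\|\theta_M\|\to\infty$. ∎
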